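\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.9cm]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand*{\cF}{\mathcal{F}}
\newcommand*{\cP}{\mathcal{P}}
\newcommand*{\cQ}{\mathcal{Q}}
\newcommand*{\cR}{\mathcal{R}}
\newcommand*{\E}{\mathbb{E}}
\newcommand*{\eps}{\varepsilon}
\newcommand*{\tr}{\operatorname{tr}}
\newcommand*{\rank}{\operatorname{rank}}
\newcommand*{\ket}[1]{|#1\rangle}
\newcommand*{\bra}[1]{\langle #1|}
\newcommand*{\kket}[1]{|#1\rangle\!\rangle}
\newcommand*{\proj}[1]{|#1\rangle\!\langle #1|}
\newcommand*{\norm}[1]{\lVert #1\rVert}
\newcommand*{\MD}{D_{\mathbb{M}}}
\newcommand*{\ci}{\mathrm{i}}
\newcommand*{\flag}{|{\perp}\rangle}
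\allowdisplaybreaks

\begin{document}

\title{State-independent recovery of approximate Markov chains\\ from copies of the marginal}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A universal recovery map rebuilds the $C$-part of a state $\rho_{ABC}$ from $B$, with an error bounded by the conditional mutual information $I(A:C|B)$. Such a map still has to be designed from a description of $\rho_{BC}$. We remove this dependence. For separable $A$ and $B$ and finite-dimensional $C$, we construct one channel, the same for all states, that acts on $B$ and on $n$ physical copies of $\rho_{BC}$, restores $C$, and returns the copies. Its error in measured relative entropy, including the disturbance of the copies and of their purifications, is at most $I(A:C|B)+\eps_n$. The excess $\eps_n$ tends to zero whenever $\rho_B$ has finite entropy. It is at most $r(r+1)d_C^2/n$ if $\rho_{BC}$ has rank $r$, however large $B$ is. For finite dimensions $d_B\geq3$, $d_C\geq2$ and for $n\geq d_B^2d_C^2$, the worst-case excess is of order $d_B^2d_C^2/n$. We prove that no channel achieves a better order, even if it may destroy the copies and is judged only by fidelity. A variant that consumes the copies covers infinite-dimensional $C$ when $\rho_B$ and $\rho_C$ have finite rank.
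\end{abstract}

\section{Introduction}

Suppose that the system $C$ of a tripartite state $\rho_{ABC}$ is lost. A channel acting on $B$ can undo the loss exactly if and only if the conditional mutual information
\[
I(A:C|B)_\rho=H(AB)_\rho+H(BC)_\rho-H(B)_\rho-H(ABC)_\rho
\]
vanishes~\cite{Pet86}. Such states are called quantum Markov chains. Fawzi and Renner~\cite{FR15} proved a robust version of this fact: for every $\rho_{ABC}$, some channel $\cR_{B\to BC}$ satisfies
\begin{align}\label{eq_FR}
I(A:C|B)_\rho\geq-2\ln F\bigl(\rho_{ABC},\cR_{B\to BC}(\rho_{AB})\bigr),
\end{align}
where $F(\rho,\tau)=\norm{\sqrt\rho\sqrt\tau}_1$. (All logarithms are natural.) Brand\~ao, Harrow, Oppenheim and Strelchuk~\cite{BHOS15} replaced the right-hand side by the measured relative entropy $\MD$. This is the supremum of the classical relative entropy over all finite measurements, and it satisfies $\MD\geq-2\ln F$.

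The channels in these works may depend on the whole state. Sutter, Fawzi and Renner~\cite{SFR16} showed that it is enough to know the marginal $\rho_{BC}$. Such a \emph{universal} map was then found explicitly. For a positive operator $Y$ on $E\otimes C$ with $Y_E=\tr_CY$, put
\begin{align}\label{eq_Petz}
\cP_Y(Z)=\int_{\mathbb R}\beta(t)\,Y^{z}\bigl(Y_E^{-z}ZY_E^{-\bar z}\otimes 1_C\bigr)Y^{\bar z}\,\mathrm dt,\qquad z=\tfrac12+\ci t,\quad \beta(t)=\frac{\pi}{2\cosh^2\pi t}.
\end{align}
Building on~\cite{Wil15}, Junge, Renner, Sutter, Wilde and Winter~\cite{JRSWW18} proved~\eqref{eq_FR} for $\cP_{\rho_{BC}}$ on separable spaces. Sutter, Berta and Tomamichel~\cite{SBT17} proved, in finite dimensions,
\begin{align}\label{eq_SBTcmi}
I(A:C|B)_\rho\geq\MD\bigl(\rho_{ABC}\,\big\|\,\cP_{\rho_{BC}}(\rho_{AB})\bigr).
\end{align}
No choice of map allows the relative entropy in place of $\MD$~\cite{FF18}. Recent work gives an exact formula for the gap in~\eqref{eq_SBTcmi}~\cite{Yan26}, and a remainder term that is incomparable with $\MD$~\cite{RAW26}.

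In all of these results the map is computed from a description of $\rho_{BC}$. We ask whether that description can be dispensed with too. Some information about $\rho_{BC}$ must be supplied, and we supply it as $n$ intact systems in that state, which we call \emph{references}. One could measure them, estimate the state~\cite{OW16,FO24}, and insert the estimate into~\eqref{eq_Petz}. This destroys the references, and their number has to grow with the dimension of $B$. Algorithms for Petz maps that use block encodings or samples~\cite{GLMQW22,UNWT25} have costs that depend on dimensions or on small eigenvalues.

We show that the inequality~\eqref{eq_SBTcmi} holds, up to an explicit excess that vanishes with $n$ under a finite-entropy assumption, for a single channel that is independent of the state. For this $C$ must be finite-dimensional. The channel returns the references, and their disturbance is counted in the same bound. We also determine the optimal order of the worst-case excess. The improvement over~\cite{SFR16,JRSWW18,SBT17} thus concerns universality. We keep the divergence of~\eqref{eq_SBTcmi} and the constant in front of it, and we use the inequality of~\cite{SBT17} as a tool.

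The idea is to take for $Y$ in~\eqref{eq_Petz} an estimate of $\rho_{BC}$ that is itself an operator on the references and is never measured. It is a quantum form of Laplace's rule of succession. Several earlier ideas enter:
\begin{itemize}
\item Permutation-invariant operators stand in for unknown product states in~\cite{Hay09,CKR09}.
\item Swaps with copies simulate an unknown state in~\cite{LMR14}, and act on an unknown subspace in~\cite{ML16}.
\item Werner's cloner~\cite{Wer98} is treated as a recovery map for the partial trace in~\cite{LW17}.
\item The number of rows of a Young diagram serves as a proxy for an unknown rank in~\cite{PSTW25}.
\end{itemize}

\section{Main result}

Write $S=B\otimes C$. Let $S_0=B_0C_0$ be the damaged system and let $S_1,\dots,S_n$ be the references. Let $X_{BC}$ be the sum over $i=1,\dots,n$ of the swaps of $S_0$ with $S_i$. Define $X_B$ and $X_C$ in the same way, swapping only the $B$ or the $C$ factors. Under permutations, $S_1\otimes\dots\otimes S_n$ splits into isotypic subspaces labelled by Young diagrams. Let $L$ be the operator that multiplies each subspace by the number of rows of its diagram. For $d_C=\dim C<\infty$, set
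\begin{align}\label{eq_W}
W=1+L+X_{BC},\qquad W_B=\tr_{C_0}W=d_C(1+L)+X_B,\qquad \cR_n=\cP_W .
\end{align}
The operator $W$ is bounded, and $W\geq1$ by~\eqref{eq_JM}. Hence $\cR_n$ is a channel from $B_0S_1\cdots S_n$ to $S_0S_1\cdots S_n$. Its definition involves no state.

\begin{theorem}\label{thm_main}
Let $A$ and $B$ be separable, let $C$ be finite-dimensional, and let $n\geq1$. For every density operator $\rho_{ABC}$ and every purification $\phi_{BCR}$ of $\rho_{BC}$,
\begin{align}\label{eq_main}
I(A:C|B)_\rho+\eps_n\geq\MD\bigl(\rho_{ABC}\otimes\phi^{\otimes n}\,\big\|\,\cR_n(\rho_{AB}\otimes\phi^{\otimes n})\bigr),
\end{align}
where
\begin{align}\label{eq_eps}
\eps_n=\sum_jq_j\ln\Bigl(1+\frac{\kappa\, d_C}{nq_j}\Bigr),\qquad \kappa=1+\min_{k\geq0}\bigl(k+2\sqrt{n\tau_k}\bigr).
\end{align}
Here the $q_j$ are the nonzero eigenvalues of $\rho_B$, and $\tau_k$ is the sum of all but the $k$ largest eigenvalues of $\rho_{BC}$.
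\end{theorem}

\begin{remark}\label{rmk_rates}
Since $\kappa\leq1+2\sqrt n$, dominated convergence gives $\eps_n\to0$ whenever $H(B)_\rho<\infty$. If $r=\rank\rho_{BC}$ is finite, then $\kappa\leq r+1$ and $b=\rank\rho_B\leq rd_C$. Concavity of the logarithm then gives
\begin{align}\label{eq_rank}
\eps_n\leq\ln\Bigl(1+\frac{(r+1)\,b\,d_C}{n}\Bigr)\leq\ln\Bigl(1+\frac{r(r+1)d_C^2}{n}\Bigr).
\end{align}
If $d_B<\infty$, the first of these bounds shows that $\eps_n\leq2d_B^2d_C^2/n$ for all states.
\end{remark}

\begin{remark}
Inserting $\rho_{BC}^{\otimes n}$ into $\cR_n$ and discarding the references gives a channel $B\to BC$ that depends only on $\rho_{BC}$. In finite dimensions these channels have a limit point, which obeys~\eqref{eq_SBTcmi} because $\MD$ is lower semicontinuous. The finite-dimensional theorem of~\cite{SFR16}, in its measured form, is therefore the case $n\to\infty$ of Theorem~\ref{thm_main}.
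\end{remark}

The excess cannot be avoided, and its worst-case order is optimal even for a weaker task.

\begin{theorem}\label{thm_lower}
There is an absolute constant $c_0>0$ with the following property. Let $3\leq d_B<\infty$, $2\leq d_C<\infty$ and $n\geq1$. For every channel $\cQ$ from $B\otimes S^{\otimes n}$ to $S$ there is a state $\rho_{ABC}$ with $\dim A=4$ such that
\begin{align}
-2\ln F\bigl(\rho_{ABC},\cQ(\rho_{AB}\otimes\rho_{BC}^{\otimes n})\bigr)\geq I(A:C|B)_\rho+c_0\min\Bigl\{1,\frac{d_B^2d_C^2}{n}\Bigr\}.
\end{align}
\end{theorem}

In these dimensions, an excess $\eps<c_0$ for all states therefore takes $\Theta(d_B^2d_C^2/\eps)$ references, whether or not they have to be returned.

\begin{example}
Classically, far fewer samples suffice if they may be consumed. Given the value $j$ of $B$, output the first reference whose $B$-value is $j$. Such a reference exists with probability at least $1-e^{-nq_j}$. The excess in relative entropy is thus at most $-\sum_jq_j\ln(1-e^{-nq_j})\leq d_B/n$, for $C$ of any size.
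\end{example}

If the references may be consumed, the dimension of $C$ can be replaced by a bound on the rank of $\rho_C$. Let $\Delta=\sqrt{2-2F}$ denote the Bures distance.

\begin{theorem}\label{thm_infC}
Let $A$, $B$ and $C$ be separable, and let $n\geq1$ and $1\leq c\leq\dim C$ be integers. There is a channel $\cQ_{n,c}$ from $B\otimes S^{\otimes n}$ to $S$ with the following property. For every $\rho_{ABC}$ with $\rank\rho_C\leq c$, $\rank\rho_B=b<\infty$ and $\rank\rho_{BC}=r$,
\begin{align}\label{eq_infC}
\Delta\bigl(\rho_{ABC},\cQ_{n,c}(\rho_{AB}\otimes\rho_{BC}^{\otimes n})\bigr)\leq\sqrt{2-2e^{-I(A:C|B)_\rho/2}}+3\,\frac{\sqrt{(r+1)bc}+c}{\sqrt n}.
\end{align}
\end{theorem}

Without its last term, \eqref{eq_infC} is the inequality~\eqref{eq_FR}. Section~\ref{sec_finite} proves Theorem~\ref{thm_main} in finite dimensions. Section~\ref{sec_infinite} completes that proof and establishes Theorem~\ref{thm_infC}. Theorem~\ref{thm_lower} is proved in Section~\ref{sec_lower}.

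\section{Applications}

The last bound in~\eqref{eq_rank} does not involve $B$. It therefore applies when the references are far too few for the state to be learned.

Consider an unknown $r$-dimensional code in $B\otimes C$ that corrects the erasure of $C$. Let $\rho_{ABC}$ be maximally entangled between $A$ and the code, so that $I(A:C|B)_\rho=0$. The references may be $n$ other blocks of the same code, each storing one half of a maximally entangled state. By Theorem~\ref{thm_main}, $\cR_n$ repairs the damaged block, and the squared fidelity of all $n+1$ entangled states together is at least $n/(n+r(r+1)d_C^2)$. For one logical qubit and one erased physical qubit this is $n/(n+24)$. The bound holds for every block length, and the same operation serves every such code.

The case $r=1$ concerns an unknown pure state of arbitrarily many qubits. If one of $n+1$ copies loses a qubit at a known position, then $\cR_n$ restores all $n+1$ copies with joint squared fidelity at least $n/(n+8)$. Replacing the damaged copy by cloning the others achieves only $(n+1)/(n+d)$ in the worst case, where $d$ is the dimension of a whole copy~\cite{Wer98}.

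\section{Proof for finite dimensions}\label{sec_finite}

In this section $A$, $B$, $C$ and $R$ are finite-dimensional. Write $\sigma=\rho_{BC}=\sum_xp_x\proj x$ and $\sigma_B=\sum_jq_j\proj j$. We abbreviate $\ket x\otimes\ket\phi^{\otimes n}$ by $\ket{x,\phi^n}$. We use the elementary equivalence
\begin{align}\label{eq_elem}
Y\geq ZZ^\dagger\iff Z^\dagger Y^{-1}Z\leq1\qquad(Y>0).
\end{align}

\subsection*{Step 1: The estimate dominates the state}

\begin{lemma}\label{lem_dom}
We have $W\geq(n+1)\,\sigma\otimes\phi^{\otimes n}$. Consequently,
\begin{align}\label{eq_inverse}
p_x\bra{x,\phi^n}W^{-1}\ket{x,\phi^n}\leq\frac1{n+1},\qquad q_j\bra{j,\phi^n}W_B^{-1}\ket{j,\phi^n}\leq\frac1{n+1}.
\end{align}
\end{lemma}

\begin{proof}
Fix a product $\ket w=\ket{x,x_1,\dots,x_n}$ of eigenvectors of $\sigma$. Let $I=\{i\geq1:x_i=x\}$, and let $I^c$ be its complement in $\{1,\dots,n\}$. Split $X_{BC}=X_I+X_{I^c}$ accordingly. By~\eqref{eq_JM} we have $L+X_{I^c}\geq0$, so $W\geq1+X_I$.

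Let $P_I$ be the projector that symmetrizes the factors in $I$. It commutes with the positive operator $W$. Therefore
\[
W\geq P_IWP_I\geq P_I(1+X_I)P_I=(1+|I|)\,P_{I\cup\{0\}}\geq(1+|I|)\proj w ,
\]
where the equality is the coset decomposition of the symmetrizer. By~\eqref{eq_elem}, $\bra wW^{-1}\ket w\leq1/(1+|I|)$.

Now draw $x_1,\dots,x_n$ independently from $p$. Then $|I|$ is binomial with parameters $n$ and $p_x$, and
\[
p_x\bra{x,\phi^n}W^{-1}\ket{x,\phi^n}\leq p_x\,\E\frac1{1+|I|}=\frac{1-(1-p_x)^{n+1}}{n+1}\leq\frac1{n+1}.
\]
The operator $W^{-1}$ is a linear combination of permutations, which preserve the multiset of letters of a word. Hence $\bra{x',\phi^n}W^{-1}\ket{x,\phi^n}=0$ for $x'\neq x$. The operator inequality now follows from~\eqref{eq_elem} with $Z=\sqrt{n+1}\,\sigma^{1/2}\otimes\ket\phi^{\otimes n}$. Tracing out $C_0$ gives $W_B\geq(n+1)\sigma_B\otimes\phi^{\otimes n}$, which implies the second bound in~\eqref{eq_inverse}.
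\end{proof}

\subsection*{Step 2: The estimate has a small bias}

Put $\kappa_0=1+\tr(L\sigma^{\otimes n})$. Lemma~\ref{lem_rows} gives $\kappa_0\leq\kappa$. A swap with a system in the state $\sigma$ has partial expectation $\sigma$, so
\begin{align}\label{eq_mean}
\bra{x,\phi^n}W\ket{x,\phi^n}=\kappa_0+np_x,\qquad\bra{j,\phi^n}W_B\ket{j,\phi^n}=\kappa_0d_C+nq_j .
\end{align}
In any unit vector, Jensen's inequality gives $-\ln\langle Y^{-1}\rangle\leq\langle\ln Y\rangle\leq\ln\langle Y\rangle$ for $Y>0$. With~\eqref{eq_inverse} and~\eqref{eq_mean} we obtain
\begin{align}
\tr\bigl[(\sigma\otimes\phi^{\otimes n})\ln W\bigr]&\geq\ln(n+1)-H(BC)_\rho,\label{eq_log1}\\
\tr\bigl[(\sigma_B\otimes\phi^{\otimes n})\ln W_B\bigr]&\leq\ln n-H(B)_\rho+\sum_jq_j\ln\Bigl(1+\frac{\kappa_0d_C}{nq_j}\Bigr).\label{eq_log2}
\end{align}

\subsection*{Step 3: From the estimate to recovery}

We use the following result~\cite[Theorem~4.1]{SBT17}. For a state $\varrho$ and a positive definite $Y$ on a finite-dimensional space $E\otimes C$,
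\begin{align}\label{eq_SBT}
\tr\varrho(\ln\varrho-\ln Y)-\tr\varrho_E(\ln\varrho_E-\ln Y_E)\geq\MD\bigl(\varrho\,\|\,\cP_Y(\varrho_E)\bigr).
\end{align}
Take $\varrho=\rho_{AB_0C_0}\otimes\phi^{\otimes n}$ and $Y=1_A\otimes W\otimes1_{R}^{\otimes n}$, and let $E$ consist of all systems except $C_0$. The right-hand side of~\eqref{eq_SBT} is then that of~\eqref{eq_main}. The left-hand side equals
\[
H(AB)_\rho-H(ABC)_\rho-\tr\bigl[(\sigma\otimes\phi^{\otimes n})\ln W\bigr]+\tr\bigl[(\sigma_B\otimes\phi^{\otimes n})\ln W_B\bigr].
\]
Inserting~\eqref{eq_log1} and~\eqref{eq_log2} proves~\eqref{eq_main}, even with $\kappa_0$ in place of $\kappa$.

\section{Extension to infinite dimensions}\label{sec_infinite}

Step~1 completes the proof of Theorem~\ref{thm_main}. Steps~2--4 prove Theorem~\ref{thm_infC}.

\subsection*{Step 1: Infinite-dimensional $A$ and $B$}

All powers of $W$ and $W_B$ are linear combinations of permutations of the $B$ factors and of the $C$ factors. On the tensor powers of a subspace of $B$, the channel $\cR_n$ therefore agrees with the channel defined for that subspace.

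Let $\Pi_m$ project onto the first $m$ eigenvectors of $\rho_B$. Apply the channel $Z\mapsto\Pi_mZ\Pi_m+\tr[(1-\Pi_m)Z]\proj1$ to $B$, and the analogous channel to $A$. The resulting states $\rho^m$ are supported on finite-dimensional spaces, and they converge to $\rho$ in trace norm. We apply Section~\ref{sec_finite} to $\rho^m$ and pass to the limit in each term.

The conditional mutual information converges because $d_C<\infty$~\cite{AF04}. The constant $\kappa_0$ converges because $L$ is bounded. The function $g_a(q)=q\ln(1+a/q)$ is subadditive in $q$, and $g_{a'}\leq\max\{1,a'/a\}\,g_a$. The spectrum of $\rho^m_B$ arises from that of $\rho_B$ by merging eigenvalues, so the limit superior of the excess is at most $\eps_n$.

Finally, the right-hand side of~\eqref{eq_main} does not depend on the choice of purification, and the canonical purifications of $\rho_{BC}^m$ converge. Since $\cR_n$ does not depend on $m$, lower semicontinuity of $\MD$ proves~\eqref{eq_main}. \qed

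\subsection*{Step 2: A map that borrows its $C$ system}

The channel $\cR_n$ creates $C_0$ from the identity operator, which is impossible if $d_C=\infty$. We take $C_0$ from the references instead. Enlarge each $C$ factor by an orthogonal unit vector $\flag$, the \emph{flag}, and define $X_C$ and $W$ on the enlarged spaces as before. Let $\flag_0$ be the isometry that takes a flag-free vector of $B_0S_1\cdots S_n$ and adjoins $C_0$ in the flag state. Set
\[
J=(c+X_C)_+^{1/2}\flag_0,\qquad V_t=W^zJ\,(J^\dagger WJ)^{-z},\qquad z=\tfrac12+\ci t,
\]
where $(\cdot)_+$ is the positive part. The compression of $X_C$ by $\flag_0$ is zero, so $J^\dagger WJ\geq J^\dagger J\geq c$. Hence $V_t$ is an isometry. The channel $\cQ_{n,c}$ draws $t$ from $\beta$, applies $V_t$, and discards the references. It then tests whether $C_0$ holds the flag, and if so replaces it by a fixed state.

Now fix $\rho_{ABC}$ as in Theorem~\ref{thm_infC}, and keep the notation of Section~\ref{sec_finite}. Since $V_t$ is built from permutations and $\flag_0$, we may analyze it with $B$ replaced by the support of $\sigma_B$. Likewise we may replace $C$ by a $c$-dimensional subspace that contains the support of $\sigma_C$. So assume $d_B=b$ and $d_C=c$.

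Apply Lemma~\ref{lem_T} to $C_0,\dots,C_n$, and let $T=\Upsilon|T|$ be the polar decomposition. The partial isometry $\Upsilon$ intertwines permutations, and hence all powers of $W$. The lemma gives
\[
J=|T|\,\flag_0=\Upsilon^\dagger\ket\Gamma_0,\qquad\Upsilon\Upsilon^\dagger\ket\Gamma_0=\ket\Gamma_0 .
\]
It follows that $J^\dagger WJ=\tr_{C_0}W=W_B$ and
\begin{align}\label{eq_VU}
V_t=\Upsilon^\dagger U_t,\qquad U_t=W^zW_B^{-z}\ket\Gamma_0 .
\end{align}
We treat the isometry $U_t$ and the contraction $\Upsilon^\dagger$ in turn.

\subsection*{Step 3: Comparison with the rotated Petz map}

For an operator $Y$ on $S_0$ and the references, write $\kket Y=Y(\ket\Gamma_{B_0\bar B}\ket\Gamma_{C_0\bar C}\ket\phi^{\otimes n})$. For an operator on $B_0$ and the references, we use the same notation without the factor $\ket\Gamma_{C_0\bar C}$. Put $\hat\sigma=W/(n+1)$, $\hat\sigma_B=W_B/(n+1)$ and $\delta=(r+1)bc/n$.

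By~\eqref{eq_inverse} and Jensen's inequality, $\bra{x,\phi^n}\hat\sigma^{1/2}\ket{x,\phi^n}\geq\sqrt{p_x}$. The function $a\mapsto a^{2z}$ is $|2z|$-Lipschitz on $[0,\infty)$. Summing over all $bc$ eigenvectors of $\sigma$ gives
\begin{align*}
\bigl\|\kket{\hat\sigma^z}-\kket{\sigma^z}\bigr\|^2
&=\sum_x\bigl\|(\hat\sigma^z-p_x^z)\ket{x,\phi^n}\bigr\|^2
\leq|2z|^2\sum_x\bigl\|(\hat\sigma^{1/2}-\sqrt{p_x})\ket{x,\phi^n}\bigr\|^2\\
&\leq|2z|^2\sum_x\bigl(\bra{x,\phi^n}\hat\sigma\ket{x,\phi^n}-p_x\bigr)\leq|2z|^2\delta .
\end{align*}
The last step uses~\eqref{eq_mean} and $\kappa_0\leq r+1$. The same argument gives the same bound for $\hat\sigma_B$ and $\sigma_B$. Since $U_t\kket{\hat\sigma_B^z}=\kket{\hat\sigma^z}$, we conclude that
\begin{align}\label{eq_U}
\bigl\|U_t\kket{\sigma_B^z}-\kket{\sigma^z}\bigr\|\leq2|2z|\sqrt\delta .
\end{align}

\subsection*{Step 4: The cost of borrowing}

Let $\ket k$ run over eigenvectors of $\sigma_C$ with eigenvalues $\mu_k>0$. The marginal of $u=\kket{\sigma^z}$ on $\bar C$ is $\sigma_C^{\mathsf T}$. Hence there are orthonormal vectors $\xi_k\in S_0\otimes\bar B$ with
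\[
u=\sum_k\sqrt{\mu_k}\,\xi_k\otimes\ket{\bar k,\phi^n}.\qquad\text{Put}\quad y=\frac1{\sqrt n}\sum_k\xi_k\otimes\ket{\bar k,\phi^n},
\]
so that $\norm y^2\leq c/n$. In $T^\dagger y=\sum_{i=0}^n\flag_i\bra\Gamma_i\,y$, the term $i=0$ has norm at most $c/\sqrt n$. The other terms add up to
\[
v=\sum_k\sqrt{\mu_k}\,\xi_k\otimes\zeta_k,\qquad\zeta_k=\frac1{\sqrt{n\mu_k}}\sum_{i=1}^n\flag_i\bra k_{C_i}\ket\phi^{\otimes n}.
\]
The $\zeta_k$ are orthonormal, so $u$ and $v$ have the same marginal on $S_0\bar B$.

Let $N=\sum_{i=1}^n\Gamma_i$, so that $TT^\dagger=N+\Gamma_0$. Since $0\leq\Gamma_0\leq c$ and the square root is operator monotone, $\norm{(TT^\dagger)^{1/2}-N^{1/2}}\leq\sqrt c$. In the vector $\ket{\bar k,\phi^n}$, the operator $N$ has mean $n\mu_k$ and second moment $nc\mu_k+n(n-1)\mu_k^2$. Its variance is therefore at most $nc\mu_k$, and
\[
\norm{N^{1/2}y-u}^2=\frac1n\sum_k\bigl\|(N^{1/2}-\sqrt{n\mu_k})\ket{\bar k,\phi^n}\bigr\|^2\leq\frac1n\sum_k\frac{nc\mu_k}{n\mu_k}\leq\frac{c^2}n .
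\]
As $T^\dagger=\Upsilon^\dagger(TT^\dagger)^{1/2}$, these three estimates give $\norm{\Upsilon^\dagger u-v}\leq3c/\sqrt n$. With~\eqref{eq_VU} and~\eqref{eq_U},
\begin{align}\label{eq_Vt}
\bigl\|V_t\kket{\sigma_B^z}-v\bigr\|\leq2|2z|\sqrt\delta+\frac{3c}{\sqrt n}.
\end{align}

The vector $\sigma_B^z\ket\Gamma_{B_0\bar B}$ purifies $\sigma_B$. Applying the $t$-th map in the average $\cP_\sigma$ to it gives the marginal of $u$ on $S_0\bar B$, which is also that of $v$. Moreover, $\rho_{AB}$ is obtained from this purification by a channel on $\bar B$. By monotonicity of $\Delta$, the right-hand side of~\eqref{eq_Vt} bounds the Bures distance between the outputs on $\rho_{AB}$ of the $t$-th maps in $\cQ_{n,c}$ and in $\cP_\sigma$.

The function $\Delta^2$ is jointly convex, and $\int\beta(t)|2z|^2\mathrm dt=4/3$. Minkowski's inequality thus gives
\[
\Delta\bigl(\cP_\sigma(\rho_{AB}),\cQ_{n,c}(\rho_{AB}\otimes\sigma^{\otimes n})\bigr)\leq\frac4{\sqrt3}\sqrt\delta+\frac{3c}{\sqrt n}.
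\]
Since $\cP_\sigma$ satisfies~\eqref{eq_FR}~\cite{JRSWW18}, the triangle inequality proves Theorem~\ref{thm_infC}. \qed

\section{Proof of Theorem~\ref{thm_lower}}\label{sec_lower}

For a nearly maximally mixed marginal, a recovery map has two duties. It must reproduce the weak correlations between $B$ and $C$, and it must leave its input almost untouched. With few references, the first duty forces it to hand over a large part of a reference, and this conflicts with the second. The following proposition makes this precise.

\begin{proposition}\label{prop_const}
There is an integer $K\geq1$ with the following property. Let $d_B$ be even, $d_C\geq2$, $d=d_Bd_C$ and $0\leq n\leq d^2/K$. Then no channel $\cQ$ satisfies
\begin{align}\label{eq_hyp}
2-2F\bigl(\rho_{ABC},\cQ(\rho_{AB}\otimes\rho_{BC}^{\otimes n})\bigr)\leq I(A:C|B)_\rho+K^{-2}
\end{align}
for all $\rho_{ABC}$ with $\dim A=2$.
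\end{proposition}

In Steps~1--4 we assume~\eqref{eq_hyp} and reach a contradiction for large $K$. The symbols $O(\cdot)$ and $o(1)$ refer to $K\to\infty$, uniformly in the dimensions, in $n$ and in $\cQ$. We write $\cQ_\sigma=\cQ(\,\cdot\otimes\sigma^{\otimes n})$. The letter $\pi$ denotes maximally mixed states, and $\Phi$ denotes standard maximally entangled projectors. We use $\norm{\rho-\tau}_1\leq2\sqrt{2-2F(\rho,\tau)}$.

\subsection*{Step 1: A random marginal}

Let $s=Kd$, and let $\sigma$ be the marginal on $S$ of a uniformly random unit vector in $S\otimes\mathbb C^s$. Put $G=d\sigma-1$ and $G_B=d_B\sigma_B-1$. The moments of a uniformly random vector are normalized symmetrizers. Decomposing the symmetrizer into cosets and tracing out the factors $\mathbb C^s$ gives
\begin{align}\label{eq_moment}
\E\,\sigma\otimes\sigma^{\otimes n}=\frac{(s+X_{BC})\,\omega}{sd+n},\qquad\omega=\E\,\sigma^{\otimes n}.
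\end{align}
The state $\omega$ is a linear combination of permutations and equals its transpose. The case of two factors in~\eqref{eq_moment} yields
\begin{align}\label{eq_eta}
\eta^2:=\E\tr\pi_SG^2=\frac{d^2-1}{sd+1},\qquad\E\tr\pi_BG_B^2=\frac{d_B^2-1}{sd+1}\leq\frac{\eta^2}4 .
\end{align}
Since $d\geq4$, we have $\frac{15}{16}-o(1)\leq K\eta^2\leq1$.

We also need
\begin{align}\label{eq_Gnorm}
\E\norm G^4=O(K^{-2}).
\end{align}
To see this, write $\sigma=ZZ^\dagger/\tr ZZ^\dagger$ for a standard complex Gaussian $d\times s$ matrix $Z$. The trace is independent of $\sigma$, so $G=\E[ZZ^\dagger/s-1\mid\sigma]$. For $a\geq0$ and $\gamma=(\sqrt d+a)/\sqrt s$, we have $\norm{ZZ^\dagger/s-1}=O(\gamma+\gamma^2)$ with probability at least $1-2e^{-a^2}$. This is~\cite[Theorem~4.6.1]{Ver18}, applied to the real $2d\times s$ matrix formed by the real and imaginary parts of $\sqrt2Z$. Integration and Jensen's inequality give~\eqref{eq_Gnorm}.

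\subsection*{Step 2: The output is correlated with the marginal}

Apply~\eqref{eq_hyp} to a product extension of $\sigma$. This gives $\norm{\cQ_\sigma(\sigma_B)-\sigma}_1\leq2/K$. Since $\tr G\sigma=\tr\pi_SG^2$,
\[
\E\tr G\,\cQ_\sigma(\sigma_B)\geq\eta^2-O(K^{-3/2}).
\]
It also gives $\norm{\cQ_\sigma(\pi_B)-\pi_S}_1\leq2\norm G+2/K$, and therefore $\E\tr G^2\cQ_\sigma(\pi_B)\leq\eta^2+O(K^{-3/2})$. The adjoint $\cQ_\sigma^\dagger$ is unital and completely positive. The Cauchy--Schwarz and Kadison inequalities thus yield
\[
\bigl|\tr G\,\cQ_\sigma(\sigma_B-\pi_B)\bigr|=\bigl|\tr\pi_B\cQ_\sigma^\dagger(G)G_B\bigr|\leq\bigl(\tr G^2\cQ_\sigma(\pi_B)\bigr)^{1/2}\bigl(\tr\pi_BG_B^2\bigr)^{1/2}.
\]
By~\eqref{eq_eta}, the expectation of this quantity is at most $\eta^2/2+O(K^{-3/2})$. Hence
\begin{align}\label{eq_corr}
K\,\E\tr G\,\cQ_\sigma(\pi_B)\geq\tfrac{15}{32}-o(1).
\end{align}

\subsection*{Step 3: One input qubit is preserved}

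Write $B=B'\otimes B''$ with $B'$ a qubit, and let $\rho^0=\Phi_{AB'}\otimes\pi_{B''C}$. The state $\rho=d\,\sigma^{1/2}\rho^0\sigma^{1/2}$ extends $\sigma$. Since $\norm{(d\sigma)^{1/2}-1}\leq\norm G$, comparing purifications gives $\norm{\rho-\rho^0}_1\leq2\norm G$.

We have $I(A:C|B)_{\rho^0}=0$. For $\dim A=2$ the conditional mutual information is bounded and uniformly continuous, independently of the other dimensions~\cite{AF04}. Hence $\E\,I(A:C|B)_\rho=o(1)$. Now~\eqref{eq_hyp} implies $\E\norm{\cQ_\sigma(\rho^0_{AB})-\rho^0}_1=o(1)$. In particular,
\begin{align}\label{eq_gentle}
\E\tr\Phi_{AB'}\,\cQ_\sigma(\Phi_{AB'}\otimes\pi_{B''})\geq1-o(1).
\end{align}

\subsection*{Step 4: The two requirements conflict}

Let $\Omega$ be the Choi operator of $\cQ$, with input systems $B_{\rm in}S_1\cdots S_n$ and output system $S_0$. Thus $\tr Y\cQ(Z)=\tr\Omega(Z^{\mathsf T}\otimes Y)$. The operator $\omega^{1/2}\Omega\,\omega^{1/2}/d_B$ is a state whose marginal on $S_1\cdots S_n$ is $\omega$. We denote expectations in this state by $\langle\cdot\rangle$.

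Let $M=\sum_{i=1}^n\Phi_{S_0S_i}$, which commutes with $\omega$. Transposing the references in~\eqref{eq_moment} turns $X_{BC}$ into $dM$. Therefore
\[
\E\tr G\,\cQ_\sigma(\pi_B)=\frac{sd+d^2\langle M\rangle}{sd+n}-1\leq\frac{\langle M\rangle}K .
\]
By~\eqref{eq_corr}, $\langle M\rangle\geq\frac{15}{32}-o(1)$.

Let $P=\Phi_{B'_{\rm in}B'_0}$. Inequality~\eqref{eq_gentle} says that $\langle1-P\rangle=o(1)$. Let $M'$ be the analogue of $M$ for the factors $B''C$, which have dimension $d/2$. Since $P\,\Phi_{B_0'B_i'}P=P/4$, we have $PMP=PM'/4\leq M'/4$.

Let $\Lambda$ and $\Lambda'$ give the length of the first row of the Young diagram on $S^{\otimes n}$ and on $(B''C)^{\otimes n}$, respectively. Lemma~\ref{lem_T} gives $M\leq1+\Lambda/d$ and $M'\leq1+2\Lambda'/d$. Both $d\norm\sigma$ and $\frac d2\norm{\sigma_{B''C}}$ are at most $1+\norm G$, and $n\leq d^2/K$. So Lemma~\ref{lem_rows} gives $\langle\Lambda\rangle/d=o(1)$ and $\langle\Lambda'\rangle/d=o(1)$. As $\Lambda$ commutes with $P$, the triangle inequality yields
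\begin{align*}
\langle M\rangle^{1/2}&\leq\langle PMP\rangle^{1/2}+\langle(1-P)M(1-P)\rangle^{1/2}\\
&\leq\tfrac12\bigl(1+2\langle\Lambda'\rangle/d\bigr)^{1/2}+\bigl(\langle1-P\rangle+\langle\Lambda\rangle/d\bigr)^{1/2}=\tfrac12+o(1).
\end{align*}
Since $\frac14<\frac{15}{32}$, this is a contradiction for large $K$. Proposition~\ref{prop_const} follows.

\subsection*{Step 5: Dependence on $n$}

Fix $K$ as in the proposition, and let $B$, $C$, $n$ and $\cQ$ be as in Theorem~\ref{thm_lower}. Choose a subspace $\tilde B\subset B$ of dimension $2\lfloor(d_B-1)/2\rfloor\geq d_B/2$, and a pure product state $\chi$ on $\tilde B^\perp\otimes C$. Put
\[
d=d_C\dim\tilde B,\qquad\tilde n=\lfloor d^2/K\rfloor,\qquad p=\min\Bigl\{1,\frac{d^2}{32K^5n}\Bigr\},\qquad\eps=\frac p{2K^2}.
\]
Suppose that $\cQ$ achieves $-2\ln F\leq I(A:C|B)+\eps$ for all states with a four-dimensional first system. Given $\tilde\rho$ on $A\tilde BC$ with $\dim A=2$, adjoin a qubit $\hat A$ and set
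\[
\rho=p\proj1_{\hat A}\otimes\tilde\rho+(1-p)\proj0_{\hat A}\otimes\pi_A\otimes\chi .
\]
The two branches are orthogonal on $B$, so $I(\hat AA:C|B)_\rho=p\,I(A:C|\tilde B)_{\tilde\rho}$. The fidelity splits over the values of $\hat A$, and $2-2F\leq-2\ln F$. Hence
\[
2-2F\bigl(\tilde\rho,\cQ(\tilde\rho_{A\tilde B}\otimes\rho_{BC}^{\otimes n})\bigr)\leq I(A:C|\tilde B)_{\tilde\rho}+\frac1{2K^2}.
\]

We now simulate $\rho_{BC}^{\otimes n}$ from $\tilde n$ copies of $\tilde\rho_{\tilde BC}$. Fill each slot with a copy with probability $p$, and with $\chi$ otherwise or when no copy is left. By Markov's inequality, the copies are insufficient with probability at most $np/(\tilde n+1)\leq1/(32K^4)$. Since $|F(\tilde\rho,\tau)-F(\tilde\rho,\tau')|\leq\norm{\tau-\tau'}_1^{1/2}$, the simulation changes $2F$ by at most $1/(2K^2)$.

Finally, apply a channel $B\to\tilde B$ that fixes all operators on $\tilde B$. This cannot decrease the fidelity. The resulting channel satisfies~\eqref{eq_hyp} with $\tilde n$ references, contrary to the proposition. Since $d\geq d_Bd_C/2$, Theorem~\ref{thm_lower} holds with $c_0=1/(256K^7)$. \qed

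\section{Discussion}

The recovery map of~\cite{FR15} is designed from $\rho_{ABC}$, and that of~\cite{SFR16} from $\rho_{BC}$. The map~\eqref{eq_W} needs no description of any state. It pays for this with an additive excess, whose worst-case order is optimal for finite $d_B\geq3$, $d_C\geq2$ and $n\geq d_B^2d_C^2$.

Three questions remain open. First, the hard instances of Section~\ref{sec_lower} have rank proportional to $d_Bd_C$, and we have not determined the optimal dependence on $r$, $b$ and $c$ separately. Second, $\eps_n$ is infinite when $H(B)_\rho$ is, although the conditional mutual information stays finite. Third, we have counted references and not gates, and we make no claim about the circuit complexity of $\cR_n$.

\appendix
\section*{Appendices}

\section{General facts about Young diagrams}

For $I\subseteq\{1,\dots,n\}$, let $L_I$ give the number of rows of the diagram of the factors in $I$, with $L_\emptyset=0$. Let $X_I$ be the sum of the swaps of factor $0$ with the factors in $I$. We use two standard facts~\cite{OV96}.

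By the branching rule, the diagram of a subset of the factors is contained in the diagram of the whole set. The Jucys--Murphy element $X_I$ acts as a scalar on the subspace where $I$ has diagram $\lambda$ and $I\cup\{0\}$ has diagram $\lambda'$. This scalar is the column index minus the row index of the box $\lambda'\setminus\lambda$. Consequently,
\begin{align}\label{eq_JM}
-L\leq-L_I\leq X_I\leq\Lambda_{I\cup\{0\}},
\end{align}
where $\Lambda$ gives the length of the first row. These are inequalities in the group algebra, so they hold in every dimension.

\begin{lemma}\label{lem_rows}
For every state $\sigma$ and every integer $k\geq0$, we have $\tr L\sigma^{\otimes n}\leq k+2\sqrt{n\tau_k}$, where $\tau_k$ is the sum of all but the $k$ largest eigenvalues of $\sigma$. In dimension $d<\infty$, we have $\tr\Lambda\sigma^{\otimes n}\leq30n\norm\sigma+7\sqrt{nd\norm\sigma}$.
\end{lemma}

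\begin{proof}
Draw a word of $n$ independent letters from the spectrum of $\sigma$. By the Robinson--Schensted--Knuth correspondence, $L$ is distributed as the length of its longest strictly decreasing subsequence. Likewise, $\Lambda$ is distributed as the length of its longest weakly increasing subsequence (see~\cite{OW16}).

A strictly decreasing subsequence uses each of the $k$ likeliest letters at most once. Suppose that $m$ positions carry other letters. Breaking ties at random turns them into a uniformly random permutation, whose longest decreasing subsequence has mean length at most $2\sqrt m$~\cite{Pil90}. Since $\E m=n\tau_k$, the first bound follows.

For the second bound we may assume $n\geq1$. A union bound gives
\[
\Pr[\Lambda\geq l]\leq\binom nl\binom{d+l-1}l\norm\sigma^l\leq\Bigl(\frac{e^2n\norm\sigma(d+l)}{l^2}\Bigr)^l .
\]
This is at most $2^{-l}$ for $l\geq l_0=4e^2n\norm\sigma+2e\sqrt{nd\norm\sigma}$. Thus the mean is at most $l_0+1$, and the claim follows from $nd\norm\sigma\geq1$.
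\end{proof}

\section{Replacing a flag by an entangled pair}

Let $H$ have dimension $d<\infty$, and let $\ket\Gamma=\sum_k\ket k\ket{\bar k}\in H\otimes\bar H$. On $H_0\otimes\dots\otimes H_m\otimes\bar H$, write $\ket\Gamma_i$ for this vector on $H_i\bar H$, and put $\Gamma_i=\ket\Gamma_i\bra\Gamma_i$. Let $\cF\subset(H\oplus\mathbb C\flag)^{\otimes(m+1)}$ be the subspace with exactly one flag. Define $T:\cF\to H^{\otimes(m+1)}\otimes\bar H$ by $T^\dagger=\sum_{i=0}^m\flag_i\bra\Gamma_i$. Let $X$ be the sum of the swaps of factor $0$ with the factors $1,\dots,m$. The final bound of the next lemma is known from port-based teleportation~\cite{SSMH17}.

\begin{lemma}\label{lem_T}
The map $T$ intertwines the permutations of the $m+1$ factors. For every function $f$,
\[
TT^\dagger=\sum_{i=0}^m\Gamma_i,\qquad T\flag_0=\ket\Gamma_0,\qquad f(T^\dagger T)\flag_0=f(d+X)\flag_0 .
\]
Moreover, $\sum_{i=0}^m\Gamma_i\leq d+\Lambda$, where $\Lambda$ refers to the diagram of $H_0,\dots,H_m$.
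\end{lemma}

\begin{proof}
The intertwining property and the first two identities follow from the definition, since different flag positions are orthogonal. For $i\geq1$, the map $\bra\Gamma_i\ket\Gamma_0$ moves the content of $H_i$ to $H_0$. Hence $T^\dagger T\flag_0=(d+X)\flag_0$. The operator $T^\dagger T$ commutes with $X$, so the third identity holds for polynomials. It then holds for all $f$, because both spectra are finite.

Let $\Pi_\lambda$ be an isotypic projector, and let $f$ be the indicator function of $(d+\lambda_1,\infty)$. By~\eqref{eq_JM} and the third identity, $\Pi_\lambda f(T^\dagger T)\flag_0=0$. The operator $\Pi_\lambda f(T^\dagger T)$ commutes with permutations, and the permuted ranges of $\flag_0$ span $\cF$. So this operator vanishes, which means $\norm{T\Pi_\lambda}^2\leq d+\lambda_1$.
\end{proof}

\end{document}
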